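# Below the Stability Interval: The Sample Cost of Training Diffusion Models on Entry-wise Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive diffusion (Li et al., 2024) uses a Gaussian-corrupted sample only at noise levels above the largest entry of its risk vector. We study how far this stability interval can be extended, in the worst case over the data distribution, when the risk vectors have a known law and are independent of the data.

Suppose first that the entries have independent risks, each zero with probability at least $1/2$. We construct a weighted forward process that is exactly stable at any given level $\sigma>0$. It multiplies the required number of samples by $O(e^{4\Delta(\sigma)})$, where $\Delta$ is an explicit sum of one-dimensional integrals. Using wiretap codes, we prove that every algorithm pays a factor $\Omega(e^{\Delta(\theta\sigma)/2})$, where $\theta\le3$ and $\theta\to1$ as the noise becomes sparse.

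If $D^a$ randomly placed entries out of $D$ have risk $\rho$, with $0<a<1$, there is a sharp transition at $\sigma^2=a\rho^2$. Above it, noisy samples are as good as clean ones up to a constant. Below it, superpolynomially many are needed. Finally, for a fixed dimension and finitely many risk vectors, the threshold for the parametric rate is the value of a matrix game, and we find the exact rate exponent below it.

## 1 Introduction

**Samples with a few noisy entries.** In tabular data, a typical row has many accurate entries and a few imputed ones. Li et al. (2024) describe this by a *risk vector* $\mathbf r$, which lists the noise level of each entry. For Gaussian noise, their risk-sensitive SDE reproduces the clean diffusion marginal once the diffusion noise level $\sigma$ reaches $\max_jr_j$. They call these levels the *stability interval*, and show that the restriction is necessary for their class of SDEs.

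**Limits of the stability interval.** One noisy entry is enough to exclude a whole row. If each of $D$ entries independently has risk above $\sigma$ with probability $\alpha$, only a fraction $(1-\alpha)^D$ of the rows is usable at level $\sigma$. We ask how much of this loss is due to the method and how much is unavoidable.

**Our method: compensated diffusion.** The score model never sees $\mathbf r$. The total noise therefore has to be Gaussian only after averaging over $\mathbf r$. We leave the high-risk entries untouched, and give the clean entries whatever remains of the Gaussian density. This remainder is negative in the tails, which we handle by a signed weight. Its negative mass $\Delta$ also controls what any other algorithm can do.

**Contributions.** For Gaussian noise and a known, data-independent risk law, our contributions are as follows.

- Conceptually, we extend exact stability to every positive noise level by allowing weights, for independent entries that are each clean with probability at least $1/2$ (Theorem 3.1).
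- Technically, we prove a lower bound for all algorithms in the same setting (Theorem 3.2). For sparse two-valued risks and a fixed ratio of $\sigma$ to the risk, it matches the upper bound up to a constant in the exponent and locates a phase transition (Corollaries 3.1 and 3.2).
- For finitely many risk vectors in a fixed dimension, with no independence between entries, we determine the optimal dependence on the accuracy up to logarithms (Theorem 3.3).

## 2 Preliminaries

### 2.1 Background of Diffusion Models

Let $\gamma_s$ denote the law or density of $\mathcal N(0,s^2\mathbf I)$, in the dimension given by the context, with $\gamma_0=\delta_0$. After rescaling, the marginals of both the VE and the VP SDE (Song et al., 2021) are
$$p_\sigma=p_0*\gamma_\sigma,$$
where $p_0$ is the data distribution on $\mathbb R^D$. We therefore index time by $\sigma$. The error of a score model $\mathbf s$ on the levels above $\sigma$ is
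$$\mathcal E_\sigma(\mathbf s;p_0)=\int_\sigma^\infty \mathbb E_{\mathbf x\sim p_u}\|\mathbf s(\mathbf x,u)-\nabla\ln p_u(\mathbf x)\|^2\,u\,du .$$

We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. For a standard normal $Z$, we write $G(u)=\mathbb P(|Z|>u)$, with the convention $G(L/0)=0$.

### 2.2 Problem Setup

**Noisy samples.** We observe independent copies of $(\widetilde{\mathbf x},\mathbf r)$, where
$$\widetilde{\mathbf x}=\mathbf x+\mathbf r\odot\boldsymbol\eta,\qquad \mathbf x\sim p_0,\quad \mathbf r\sim\pi,\quad\boldsymbol\eta\sim\gamma_1 .$$
The three variables $\mathbf x,\mathbf r,\boldsymbol\eta$ are independent. The law $\pi$ on $[0,\infty)^D$ is known, and $p_0$ is arbitrary.

**Sample cost.** Training at level $\sigma$ requires estimates of expectations under $p_\sigma$. For $0<\varepsilon\le1/2$, let $N(\sigma,\varepsilon)$ be the least $n$ with the following property. For every measurable $f:\mathbb R^D\to[-1,1]$, some estimator $\widehat F$ based on $n$ noisy samples satisfies
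$$\sup_{p_0}\ \mathbb P\big(|\widehat F-\mathbb E_{p_\sigma}f|>\varepsilon\big)\le 1/4 .$$
With clean samples, $N$ has order $\varepsilon^{-2}$ in every dimension. Thus $\varepsilon^2N$ measures how many noisy samples replace one clean sample.

## 3 Method: Compensated Diffusion

We first enlarge the class of forward processes, then state the main results, and finally derive the training loss. The proofs are in the appendices.

### 3.1 Basic Definitions

**Definition 3.1 (Weighted forward process).** A *weighted forward process* is a Markov kernel mapping $(\widetilde{\mathbf x},\mathbf r)$ to a pair $(W,\mathbf y)\in\mathbb R\times\mathbb R^D$. Its *cost* is
$$V=\mathbb E_{\mathbf r}\sup_{\widetilde{\mathbf x}}\mathbb E[W^2\mid\widetilde{\mathbf x},\mathbf r].$$
It is *stable at level $\sigma$* if $\mathbb E[Wf(\mathbf y)]=\mathbb E_{p_\sigma}f$ for every $p_0$ and every bounded measurable $f$. If $W\equiv1$, the process is *unweighted*, and its *instability* is $\sup_{p_0}\mathrm{TV}(\mathrm{Law}(\mathbf y),p_\sigma)$.

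*Remark 3.1.* The method of Li et al. corresponds to giving weight zero to rows with $\max_jr_j>\sigma$. Its cost is $1/\mathbb P(\max_jr_j\le\sigma)$.

*Remark 3.2.* No unweighted process is exactly stable if $\mathbb P(r_j>\sigma)>0$ for some $j$. Indeed, take the point masses at $\pm L\mathbf e_j$. Their noisy samples have overlap $1-\mathrm{TV}=\mathbb E\,G(L/r_j)$, which exceeds $G(L/\sigma)$ for large $L$. A Markov kernel cannot decrease the overlap.

Our first two theorems use the following condition.

**Assumption I($\alpha$).** The risks $r_1,\dots,r_D$ are independent, and $\mathbb P(r_j>0)\le\alpha$ for every $j$, where $0<\alpha\le1/2$.

The nonzero risks may have any distribution, and it may depend on $j$.

**Definition 3.2 (Tail excess).** For $\sigma>0$, put $c_j=\mathbb P(r_j=0)$ and $d_j=\mathbb P(r_j>\sigma)$. The *compensating kernel* of entry $j$ is
$$k_j(x)=(c_j+d_j)\gamma_\sigma(x)-\mathbb E\big[\gamma_{r_j}(x)\mathbb 1(r_j>\sigma)\big].$$
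The *tail excess* is
$$\Delta(\sigma)=\sum_{j=1}^D\Delta_j(\sigma),\qquad \Delta_j(\sigma)=\int_{\mathbb R}\max(-k_j(x),0)\,dx .$$

Note that $\int k_j=c_j$ and $\int|k_j|=c_j+2\Delta_j$.

**Definition 3.3 (Compensated process).** Given $\mathbf r$, draw $(W_j,\xi_j)$ independently for each entry:

- If $r_j>\sigma$, set $\xi_j=0$ and $W_j=1$.
- If $0<r_j\le\sigma$, draw $\xi_j\sim\mathcal N(0,\sigma^2-r_j^2)$ and set $W_j=1$.
- If $r_j=0$, draw $\xi_j$ with density proportional to $|k_j|$ and set $W_j=(1+2\Delta_j/c_j)\operatorname{sign}k_j(\xi_j)$.

The output is $\mathbf y=\widetilde{\mathbf x}+\boldsymbol\xi$ with weight $W=\prod_jW_j$.

### 3.2 Main Theory

We address three questions.

1. Can a row be used without bias at levels below its largest risk?
2. How many noisy rows does an arbitrary algorithm need at those levels?
3. If every row contains noisy entries, down to which level does the rate $\varepsilon^{-2}$ survive?

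**Answer to the 1st question.** It can, at a cost set by the tail excess.

**Theorem 3.1 (Stability at every level).** *Under I($\alpha$), for every $\sigma>0$, the compensated process is stable at level $\sigma$ and has cost at most $e^{4\Delta(\sigma)}$. Hence*
$$N(\sigma,\varepsilon)\le5\,\varepsilon^{-2}e^{4\Delta(\sigma)} .$$
*There is also an unweighted process with instability at most $\Delta(\sigma)$.*

Discarding rows costs $\prod_j(1-d_j)^{-1}$. Compensation is much cheaper when $\Delta_j\ll d_j$. For risks far above $\sigma$, we have $\Delta_j\approx d_j$, and discarding can be the cheaper option.

**Answer to the 2nd question.** Exponential dependence on the tail excess cannot be avoided.

**Theorem 3.2 (Lower bound for all algorithms).** *Assume I($\alpha$), let $\sigma>0$, and put*
$$\theta=\sqrt{1+8/\log_2(1/\alpha)}\le3 .$$

*(a) For every $\varepsilon\le1/2$,*
$$N(\sigma,\varepsilon)\ge2^{-13}\,\varepsilon^{-2}e^{\Delta(\theta\sigma)/2}.$$

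*(b) There are two data distributions with disjoint finite supports and the following property. Any algorithm that, under each of them, outputs a model with $\mathcal E_\sigma\le1/4$ with probability at least $3/4$ needs at least $2^{-9}e^{\Delta(\theta\sigma)/2}$ noisy samples.*

In (b), the algorithm may know both distributions, so one clean sample would suffice. The bound covers any training procedure, including consistency losses and iterative data refinement.

*Remark 3.3 (Nearly clean entries).* Suppose the accurate entries have risk at most $r_0<\sigma$ instead of zero. Let $N'$ be the sample cost for the risks $r'_j=\sqrt{\max(r_j^2-r_0^2,0)}$. Then
$$N'(\sigma,\varepsilon)\le N(\sigma,\varepsilon)\le N'\Big(\sqrt{\sigma^2-r_0^2},\,\varepsilon\Big).$$
The first inequality holds because adding noise turns $\mathbf r'$ into $\mathbf r$. For the second, raise each risk to $\max(r_j,r_0)$, which gives a sample of $p_{r_0}$ with risk $\mathbf r'$. The bounds on $N'$ from both theorems therefore transfer to $N$.

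For two-valued risks, the bounds take a closed form.

**Corollary 3.1 (Sparse risks).** *Let each entry independently have risk $\rho$ with probability $\alpha$, and risk zero otherwise. Fix $\kappa=\sigma^2/\rho^2\in(0,1)$. The following statements hold as $\alpha\to0$, uniformly in $D$.*

*(a) With $C_\kappa=(1-\kappa)^{3/2}\kappa^{1/(2-2\kappa)-1}/\sqrt\pi$,*
$$\Delta(\sigma)=(C_\kappa+o(1))\,\frac{D\,\alpha^{1/(1-\kappa)}}{\sqrt{\ln(1/\alpha)}} .$$

*(b) For some $c_\kappa>0$, all sufficiently small $\alpha$ and all $\varepsilon\le1/2$,*
$$2^{-13}e^{c_\kappa\Delta(\sigma)}\le\varepsilon^2N(\sigma,\varepsilon)\le5e^{4\Delta(\sigma)} .$$

*(c) The infimum of $\ln V$ over all processes stable at level $\sigma$ is $(4+o(1))\Delta(\sigma)$.*

Thus the exponent $D\alpha$ of the stability-interval method improves to the one in (a), and by no more than a further constant factor. Among exactly stable processes, even the constant $4$ is optimal.

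**Corollary 3.2 (Phase transition).** *Fix $a,\kappa\in(0,1)$ and $\varepsilon\le1/2$. Let $m=\lfloor D^a\rfloor$ and $\sigma^2=\kappa\rho^2$. Suppose a random set of entries has risk $\rho$ and the others are clean. The set is either a uniform $m$-subset, or contains each entry independently with probability $m/D$. As $D\to\infty$:*

*(a) If $\kappa>a$, some unweighted process has instability $o(1)$, and eventually $N(\sigma,\varepsilon)\le17\varepsilon^{-2}$.*

*(b) If $\kappa<a$, every unweighted process has instability at least $3/8-o(1)$, and*
$$\ln N(\sigma,\varepsilon)=\Theta\Big(D^{(a-\kappa)/(1-\kappa)}\big/\sqrt{\ln D}\Big).$$

At the threshold, $\rho\sqrt{2\ln m}\approx\sigma\sqrt{2\ln D}$. A row thus becomes usable when its largest noise *value* matches the largest value of the diffusion noise. This happens before the largest *variances* match.

**Answer to the 3rd question.** For high accuracy in a fixed dimension, the relevant object is the convex hull of the squared risk vectors.

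**Theorem 3.3 (Threshold for the parametric rate).** *Let $\pi$ give positive probability to each of $\mathbf r_1,\dots,\mathbf r_K$, and to no other vector. Define*
$$\sigma_*^2=\min_{w\ge0,\ \sum_iw_i=1}\ \max_j\ \sum_{i=1}^Kw_i\,r_{ij}^2 .$$
*With constants depending on $D$, $\pi$ and $\sigma$:*

*(a) If $\sigma>\sigma_*$, a stable process of finite cost exists, and $N(\sigma,\varepsilon)=\Theta(\varepsilon^{-2})$.*

*(b) If $0<\sigma\le\sigma_*$, then for all sufficiently small $\varepsilon$,*
$$c\,\varepsilon^{-2\sigma_*^2/\sigma^2}\le N(\sigma,\varepsilon)\le\varepsilon^{-2\sigma_*^2/\sigma^2}\ln^C(1/\varepsilon).$$

*In particular, no stable process has finite cost when $\sigma<\sigma_*$.*

If the risk vectors are the permutations of one vector $\mathbf r$, uniform weights are optimal and $\sigma_*^2=\|\mathbf r\|^2/D$. The largest squared risk is replaced by the mean squared risk. For a uniform $m$-subset of entries with risk $\rho$, we obtain three different thresholds.

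| Requirement | Threshold for $\sigma^2$ |
|---|---|
| Exact stability without weights (Li et al.; Remark 3.2) | $\rho^2$ |
| Bounded sample cost at fixed accuracy, for $m=\lfloor D^a\rfloor$ and $D\to\infty$ | $\rho^2\ln m/\ln D$ |
| Rate $\varepsilon^{-2}$ in a fixed dimension | $\rho^2m/D$ |

### 3.3 Optimization and Sampling

A process that is stable at one level gives an unbiased loss at all higher levels.

**Proposition 3.1 (Weighted loss).** *Let $(W,\mathbf y)$ come from a process of finite cost $V$ that is stable at level $\sigma_0$. Let $\sigma>\sigma_0$, put $\tau=\sqrt{\sigma^2-\sigma_0^2}$, and draw $\boldsymbol\zeta\sim\gamma_1$ independently. For a measurable $\mathbf s$ with $\|\mathbf s\|\le M$, define*
$$\mathcal L(\mathbf s)=W\Big(\|\mathbf s(\mathbf y+\tau\boldsymbol\zeta)\|^2+\frac2\tau\,\boldsymbol\zeta^\top\mathbf s(\mathbf y+\tau\boldsymbol\zeta)\Big).$$
*Then $\mathbb E\mathcal L(\mathbf s)$ equals $\mathbb E_{p_\sigma}\|\mathbf s-\nabla\ln p_\sigma\|^2$ up to a constant independent of $\mathbf s$. Moreover,*
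$$\mathbb E\mathcal L(\mathbf s)^2\le V\big(M^2+2M\sqrt D/\tau\big)^2 .$$

A training step draws a row, applies Definition 3.3 at level $\sigma_0$, and takes a gradient step on $\mathcal L$. This needs only one-dimensional sampling. Generation uses the ordinary reverse SDE. The bound on $\mathbf s$ matters, because negative weights can make the empirical loss unbounded below.

## 4 Related Work

**Similar setups.** The closest work is Li et al. (2024), whose setting we use. Daras et al. (2024b) prove minimax bounds for Gaussian mixtures with one noise level per sample. Daras et al. (2025) and Rodríguez-Muñoz et al. (2026) assign each corrupted sample a level above which it is used. Consistency conditions can extend a model below the noise level of the data (Daras et al., 2024a; Kruse et al., 2026). Our results quantify the worst-case sample cost of any such extension when the noise varies between entries. To our knowledge, neither the tail excess nor the two lower thresholds in the table have been identified before.

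**Signed kernels.** Signed kernels are classical in deconvolution (Stefanski and Carroll, 1990), including the estimation of linear functionals (Butucea and Comte, 2009). The Fourier weights in Appendix D are a multivariate form of those of Delaigle and Meister (2008), and the oscillating alternatives used there are standard in that literature. Lou et al. (2024) convert non-Gaussian location samples by taking the positive part of a signed kernel, as our unweighted process does. Multiplying local signed weights is also the mechanism of probabilistic error cancellation (Temme et al., 2017). Cai et al. (2011) study the detection of sparse entries with a different variance, without compensation by the other entries.

**Wiretap coding.** Our lower bound uses coset coding (Wyner, 1975; Ozarow and Wyner, 1984) and decoding from a random hash (Slepian and Wolf, 1973). Comparing a Gaussian eavesdropper with an erasure channel is also a known device (Liu et al., 2007). Here the diffusion marginal plays the receiver and the noisy dataset plays the eavesdropper. The new point is that the resulting secrecy exponent matches the cost of compensation.

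## 5 Numerical Illustration

We ran no training experiments. The table evaluates formula (C.1) for $\alpha=0.05$ and $D=240$. These are the missingness rate of the tabular experiments and the dimension of the time-series experiments of Li et al.

| $\sigma/\rho$ | $\Delta(\sigma)$ | Cost bound $e^{4\Delta(\sigma)}$ | Cost of discarding rows |
|---|---|---|---|
| 0.8 | 0.003 | 1.01 | $2.2\times10^5$ |
| 0.7 | 0.065 | 1.3 | $2.2\times10^5$ |
| 0.6 | 0.34 | 3.9 | $2.2\times10^5$ |
| 0.5 | 0.99 | 53 | $2.2\times10^5$ |

## 6 Conclusion

Rows with a few noisy entries can be used well below their stability interval. For independent and mostly clean entries, the tail excess bounds the logarithm of the sample cost from both sides, up to constants and a factor $\theta$ in the noise level. For finitely many risk vectors, a matrix game determines where the parametric rate ends.

All lower bounds here are worst-case in $p_0$, and structured data may be easier. We leave open the exact constant in the exponent for arbitrary algorithms, general dependence between entries in high dimension, and risks that depend on the data.

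# Appendix

## A Stability of the Compensated Process

### A.1 From Stability to Estimation

**Lemma A.1.** *Suppose a process has cost at most $V$, where $V\ge1$. If it is stable at level $\sigma$, then $N(\sigma,\varepsilon)\le5V/\varepsilon^2$. If instead $|\mathbb E[Wf(\mathbf y)]-\mathbb E_{p_\sigma}f|\le\varepsilon/2$ for all $p_0$ and all $|f|\le1$, then $N(\sigma,\varepsilon)\le17V/\varepsilon^2$.*

*Proof.* The average of $Wf(\mathbf y)$ over $n$ rows has variance at most $V/n$. Apply Chebyshev's inequality with $n=\lceil4V/\varepsilon^2\rceil$ or $n=\lceil16V/\varepsilon^2\rceil$. ∎

### A.2 Proof of Theorem 3.1

Let $z_j=r_j\eta_j+\xi_j$ be the total noise in entry $j$. Summing over the three cases of Definition 3.3, the signed measure $A\mapsto\mathbb E[W_j\mathbb 1(z_j\in A)]$ has density
$$\mathbb E[\gamma_{r_j}\mathbb 1(r_j>\sigma)]+(1-c_j-d_j)\gamma_\sigma+k_j=\gamma_\sigma .$$
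The pairs $(W_j,z_j)$ are independent of each other and of $\mathbf x$. The weighted law of $\mathbf z$ is therefore the $D$-dimensional $\gamma_\sigma$, and that of $\mathbf y=\mathbf x+\mathbf z$ is $p_\sigma$.

The value $W^2$ depends only on $\mathbf r$, so $V=\prod_j\mathbb EW_j^2$. Since $c_j\ge1/2$,
$$\mathbb EW_j^2=1-c_j+c_j\Big(1+\frac{2\Delta_j}{c_j}\Big)^2\le1+4\Delta_j+8\Delta_j^2\le e^{4\Delta_j}.$$
Lemma A.1 gives the bound on $N$.

For the unweighted process, write $k_j=k_j^+-k_j^-$. On clean entries, draw $\xi_j$ from the density $k_j^+/(c_j+\Delta_j)$, and treat the other entries as before. The density of $z_j$ then differs from $\gamma_\sigma$ by
$$k_j^--\frac{\Delta_j}{c_j+\Delta_j}\,k_j^+ ,$$
which has $L^1$ norm $2\Delta_j$. Total variation is subadditive over product measures and does not increase under convolution with $p_0$. The instability is thus at most $\sum_j\Delta_j$. ∎

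### A.3 Proof of Proposition 3.1

Averaging the bracket in $\mathcal L$ over $\boldsymbol\zeta$ gives a bounded function of $\mathbf y$. By stability, we may compute the mean with $W=1$ and $\mathbf y\sim p_{\sigma_0}$. In that case, Tweedie's formula gives
$$\mathbb E[\boldsymbol\zeta\mid\mathbf y+\tau\boldsymbol\zeta=\mathbf z]=-\tau\nabla\ln p_\sigma(\mathbf z).$$
Hence $\mathbb E\mathcal L=\mathbb E_{p_\sigma}[\|\mathbf s\|^2-2\mathbf s^\top\nabla\ln p_\sigma]$. The same formula shows that $\mathbb E_{p_\sigma}\|\nabla\ln p_\sigma\|^2$ is finite, so completing the square proves the first claim.

The second claim follows from $|\mathcal L|\le|W|(M^2+2M\|\boldsymbol\zeta\|/\tau)$ and the independence of $W$ and $\boldsymbol\zeta$. ∎

## B Lower Bound for All Algorithms

We first prove two short lemmas, and then construct a pair of data distributions that the diffusion marginal separates but the noisy samples do not. For a data distribution $p^\bullet$, we write $p^\bullet_\sigma=p^\bullet*\gamma_\sigma$, and $q^\bullet$ for the law of one observation $(\widetilde{\mathbf x},\mathbf r)$.

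### B.1 Two Lemmas

**Lemma B.1 (Le Cam's two-point bound).**

*(a) If $\mathbb E_{p^+_\sigma}f-\mathbb E_{p^-_\sigma}f>2\varepsilon$ for some $|f|\le1$, then $N(\sigma,\varepsilon)\ge1/(4\chi)$, where*
$$\chi=\int\frac{(q^+-q^-)^2}{q^++q^-}$$
*and densities are taken with respect to a common dominating measure.*

*(b) If $\mathrm{TV}(p^0_\sigma,p^1_\sigma)\ge3/4$ and $\mathrm{TV}(q^0,q^1)\le b$, then $N(\sigma,\varepsilon)\ge1/(32b\varepsilon^2)$.*

*Proof.* (a) An accurate estimator gives a test with both error probabilities at most $1/4$. The two $n$-sample laws are then at total variation distance at least $1/2$. By the Hellinger bound, the square of that distance is at most $n\int(\sqrt{q^+}-\sqrt{q^-})^2\le n\chi$.

(b) Put $p^\pm=\frac12(p^0+p^1)\pm\varepsilon(p^0-p^1)$, which are probability measures since $\varepsilon\le1/2$. The function $f=\operatorname{sign}(p^0_\sigma-p^1_\sigma)$ has a gap of at least $3\varepsilon$. Also,
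$$\chi=4\varepsilon^2\int\frac{(q^0-q^1)^2}{q^0+q^1}\le8\varepsilon^2b .$$
Now apply (a). ∎

The next lemma uses the real value of a Gaussian observation. Using only its sign would lose a logarithmic factor.

**Lemma B.2.** *Let $X$ be uniform on $\{-L,L\}$, and let $Y=X+\sigma Z$ with $Z$ independent of $X$. The conditional entropy in nats satisfies $\mathrm H(X\mid Y)\le2G(L/\sigma)$.*

*Proof.* Put $u=L/\sigma$ and $\lambda=2L|Y|/\sigma^2$. Given $Y$, the guess $L\operatorname{sign}Y$ is wrong with probability $e(Y)=1/(1+e^\lambda)$. The binary entropy of $e(Y)$ is at most
$$e(Y)\big(1+\ln(1/e(Y))\big)\le e(Y)(1+\ln2+\lambda).$$
In the expectation, we may replace $e(Y)$ by the indicator of a wrong guess. This gives
$$\mathrm H(X\mid Y)\le(1+\ln2)\,\mathbb P(Z>u)+2u\,\mathbb E(Z-u)_+ .$$
Since $\mathbb P(Z>t)\le\gamma_1(t)/t$, we have
$$\mathbb E(Z-u)_+=\int_u^\infty\mathbb P(Z>t)\,dt\le\frac{\mathbb P(Z>u)}{u}.$$
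Thus $\mathrm H(X\mid Y)\le4\,\mathbb P(Z>u)=2G(u)$. ∎

### B.2 A Hard Pair of Distributions

**Lemma B.3.** *Let $\pi$ be any risk law and let $\sigma>0$. Choose $J\subseteq\{1,\dots,D\}$ and $L_j>0$ for $j\in J$. Put*
$$\Lambda=\sum_{j\in J}G(L_j/\sigma),\qquad b=2^8e^{64\Lambda}\ \mathbb E\prod_{j\in J}\Big(1-\frac12G(L_j/r_j)\Big).$$
*There are $p^0,p^1$ with disjoint finite supports such that $\mathrm{TV}(p^0_\sigma,p^1_\sigma)\ge3/4$ and $\mathrm{TV}(q^0,q^1)\le b$.*

*Proof.* If $b\ge1$, take two distant point masses. Assume $b<1$, so that $J$ is nonempty.

Encode $\mathbf B\in\mathbb F_2^J$ as the point $\mathbf x(\mathbf B)$ with entries $(-1)^{B_j}L_j$ on $J$ and zero elsewhere. Put
$$t=64\Lambda,\qquad \ell=\lceil t/\ln2\rceil+5 .$$
Draw $\mathbf B$, a matrix $H\in\mathbb F_2^{\ell\times J}$ and a vector $\mathbf v\in\mathbb F_2^J$ independently and uniformly. Let $A$ be $H$ with the row $\mathbf v^\top$ appended.

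*Step 1: decoding at level $\sigma$.* Let $\mathbf Y=\mathbf x(\mathbf B)+\sigma\mathbf Z$ with an independent $\mathbf Z\sim\gamma_1$. List all words whose posterior probability given $\mathbf Y$ is at least $e^{-t}$. The list has at most $e^t$ elements.

By Lemma B.2, $\mathrm H(\mathbf B\mid\mathbf Y)\le2\Lambda$. Markov's inequality shows that the list misses $\mathbf B$ with probability at most $2\Lambda/t=1/32$. Since $H$ is independent of $(\mathbf B,\mathbf Y)$, some other listed word has syndrome $H\mathbf B$ with probability at most $e^t2^{-\ell}\le1/32$. A decoder that sees $(\mathbf Y,H,H\mathbf B)$ therefore recovers $\mathbf B$ with error probability at most $1/16$.

*Step 2: noisy samples as erasures.* For $r>0$, the laws $\mathcal N(\pm L,r^2)$ have overlap $G(L/r)$. They are thus mixtures with a common component of that weight. Consequently, a noisy sample of $\mathbf x(\mathbf B)$ can be generated as follows.

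- Draw $\mathbf r$.
- Put each $j\in J$ in a set $S$, independently with probability $G(L_j/r_j)$.
- Generate $\widetilde{\mathbf x}$ using only $(\mathbf r,S,\mathbf B_{J\setminus S})$.

The pair $(\mathbf r,S)$ is independent of $(\mathbf B,A)$.

Let $A_S$ consist of the columns of $A$ indexed by $S$, and let $\beta(A)=\mathbb P_S(\operatorname{rank}A_S<\ell+1)$. A union bound over the nonzero combinations of rows gives
$$\mathbb E\beta(A)\le2^{\ell+1}\,\mathbb E\,2^{-|S|}\le2^7e^t\,\mathbb E\prod_{j\in J}\Big(1-\frac12G(L_j/r_j)\Big)=\frac b2 .$$

*Step 3: fixing the code.* Condition on $(H,\mathbf v,H\mathbf B)$. By Markov's inequality, the conditional decoding error exceeds $1/8$ with probability less than $1/2$. Likewise, $\beta(A)>b$ with probability less than $1/2$. Fix a value $(H,\mathbf v,\mathbf h)$ for which neither occurs.

Since $\beta(A)<1$, the matrix $A$ has full row rank. The sets
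$$\mathcal C_i=\{\mathbf B:\ H\mathbf B=\mathbf h,\ \mathbf v^\top\mathbf B=i\},\qquad i=0,1,$$
are therefore nonempty and of equal size. Let $p^i$ be uniform on $\mathbf x(\mathcal C_i)$. The decoder identifies $i$ with average error at most $1/8$, so $\mathrm{TV}(p^0_\sigma,p^1_\sigma)\ge3/4$.

If $A_S$ has full row rank, every value of $\mathbf B_{J\setminus S}$ has exactly $2^{|S|-\ell-1}$ completions in each $\mathcal C_i$. Then $\mathbf B_{J\setminus S}$ is uniform under both distributions. Step 2 now gives $\mathrm{TV}(q^0,q^1)\le\beta(A)\le b$. ∎

### B.3 Proof of Theorem 3.2

**Choice of amplitudes.** Form $d_j$ and $k_j$ at level $\sigma'=\theta\sigma$, and let $J=\{j:d_j>0\}$. Entries outside $J$ have $\Delta_j(\sigma')=0$.

For $j\in J$, put $\nu_j=\mathbb E[\gamma_{r_j}\mathbb 1(r_j>\sigma')]$. The ratio
$$\frac{\nu_j(x)}{\gamma_{\sigma'}(x)}=\mathbb E\Big[\frac{\sigma'}{r_j}\exp\Big(\frac{x^2}{2}\Big(\frac1{\sigma'^2}-\frac1{r_j^2}\Big)\Big)\mathbb 1(r_j>\sigma')\Big]$$
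is continuous, is less than $d_j$ at zero, and increases strictly to infinity in $|x|$. Hence $k_j$ is negative exactly on a set $\{|x|>L_j\}$ with $L_j>0$. Put $u_j=L_j/\sigma'$. Since $c_j+d_j\ge1/2$,
$$\Delta_j(\sigma')=\int_{|x|>L_j}\nu_j-(c_j+d_j)G(u_j)\le\mathbb E\,G(L_j/r_j)-\frac12G(u_j).\tag{B.1}$$

From $k_j(L_j)=0$ and $\nu_j\le d_j\gamma_{\sigma'}(0)$, we get
$$e^{-u_j^2/2}\le\frac{d_j}{c_j+d_j}\le\alpha .$$
The function $e^{u^2/2}G(u)$ is decreasing on $[0,\infty)$. Therefore
$$G(L_j/\sigma)=G(\theta u_j)\le\alpha^{\theta^2-1}G(u_j)=2^{-8}G(u_j).\tag{B.2}$$

Apply Lemma B.3 with these amplitudes. Independence of the risks, together with (B.1) and (B.2), gives
$$b\le2^8\exp\Big(-\frac12\sum_{j\in J}\big[\mathbb E\,G(L_j/r_j)-128\,G(L_j/\sigma)\big]\Big)\le2^8e^{-\Delta(\theta\sigma)/2}.\tag{B.3}$$
Part (a) follows from Lemma B.1(b).

**Score learning.** We use the relative de Bruijn identity (see Verdú, 2010). For finitely supported $P\ll Q$, it states that
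$$\mathrm{KL}(P_\sigma\|Q_\sigma)=\int_\sigma^\infty\mathbb E_{P_u}\|\nabla\ln P_u-\nabla\ln Q_u\|^2\,u\,du .$$

Let $\bar p=(p^0+p^1)/2$. At every point, $\sum_ip^i_u\|\mathbf s-\nabla\ln p^i_u\|^2$ is minimized by $\mathbf s=\nabla\ln\bar p_u$. The identity and Pinsker's inequality thus give, for every model $\mathbf s$,
$$\mathcal E_\sigma(\mathbf s;p^0)+\mathcal E_\sigma(\mathbf s;p^1)\ge\sum_{i=0}^1\mathrm{KL}(p^i_\sigma\|\bar p_\sigma)\ge\mathrm{TV}(p^0_\sigma,p^1_\sigma)^2\ge\frac9{16}.$$
No model has error at most $1/4$ for both distributions. A successful learner therefore yields a test with both error probabilities at most $1/4$. This requires $nb\ge1/2$, and (B.3) proves part (b). ∎

## C Sparse Risks

### C.1 Proof of Corollary 3.1

**(a)** Here $k_j=\gamma_\sigma-\alpha\gamma_\rho$. It changes sign at $L=\sigma u$, and
$$\Delta(\sigma)=D\big[\alpha G(\sqrt\kappa\,u)-G(u)\big],\qquad u^2=\frac2{1-\kappa}\ln\frac1{\alpha\sqrt\kappa}.\tag{C.1}$$
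The crossing equation is $\alpha\sqrt\kappa\,\gamma_1(\sqrt\kappa\,u)=\gamma_1(u)$. As $\alpha\to0$, we have $u\to\infty$, and Mills' ratio gives
$$G(u)\sim\frac{2\gamma_1(u)}u,\qquad\alpha G(\sqrt\kappa\,u)\sim\frac{2\gamma_1(u)}{\kappa u}.\tag{C.2}$$
Substituting $e^{-u^2/2}=(\alpha\sqrt\kappa)^{1/(1-\kappa)}$ proves (a). The convergence is uniform for $\kappa$ in compact subsets of $(0,1)$.

**(b)** Replacing $\sigma$ by $\theta\sigma$ changes $\kappa$ by $O(1/\ln(1/\alpha))$. This changes $\alpha^{1/(1-\kappa)}$ by a bounded factor. By (a), the ratio $\Delta(\theta\sigma)/\Delta(\sigma)$ is bounded below for small $\alpha$. Now apply Theorems 3.1 and 3.2.

**(c)** Theorem 3.1 gives the upper bound. For the lower bound, take a stable process of finite cost $V$. In this proof, $\|\cdot\|$ is the total variation norm of a signed measure.

By linearity, the stability identity holds for finite signed input measures. Apply it to $\mu^{\otimes D}$, where $\mu$ is a signed measure on $\mathbb R$ with $\|\mu\|=1$. Put $V_{\mathbf r}=\sup_{\widetilde{\mathbf x}}\mathbb E[W^2\mid\widetilde{\mathbf x},\mathbf r]$. Taking the supremum over $|f|\le1$ and using Cauchy–Schwarz gives
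$$\|\mu*\gamma_\sigma\|^D\le\mathbb E_{\mathbf r}\Big[\sqrt{V_{\mathbf r}}\prod_j\|\mu*\gamma_{r_j}\|\Big]\le\sqrt V\big(1-\alpha+\alpha\|\mu*\gamma_\rho\|^2\big)^{D/2}.\tag{C.3}$$

Let $\mu$ put mass $(-1)^i/(2n_0)$ at $2Li$ for $i=1,\dots,2n_0$, with $L$ as in (a). Testing against the sign of the nearest atom shows that
$$\|\mu*\gamma_\sigma\|\ge1-2G(u).$$

Next, $1-\|\mu*\gamma_\rho\|$ is the overlap of the two Gaussian mixtures centered uniformly on the even and on the odd atoms. Put $g=G(L/\rho)-G(2L/\rho)$. On each of the $2n_0-1$ gaps between atoms, the two neighboring components alone contribute overlap $g/n_0$. Therefore
$$\|\mu*\gamma_\rho\|\le1-(2-1/n_0)g .$$

Insert both bounds in (C.3) and let $n_0\to\infty$. For small $\alpha$, we obtain
$$\frac{\ln V}D\ge2\ln(1-2G(u))+4\alpha g(1-g).$$
As $\alpha\to0$, we have $g\sim G(\sqrt\kappa\,u)\to0$. By (C.2), the right side equals $(4+o(1))[\alpha G(\sqrt\kappa\,u)-G(u)]$. ∎

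### C.2 Proof of Corollary 3.2

Let $\Delta$ and $\Delta'$ be the tail excesses at level $\sigma$ for independent entries with $\alpha=m/D$ and $\alpha=2m/D$, respectively. By Corollary 3.1(a), both have order
$$D^{(a-\kappa)/(1-\kappa)}/\sqrt{\ln D}.$$
They tend to zero if $\kappa>a$, and to infinity if $\kappa<a$. In both cases they are $o(m)$.

**Independent entries.** Part (a) follows from the unweighted process of Theorem 3.1 and Lemma A.1. The order of $\ln N$ in (b) follows from Corollary 3.1(b).

For the instability in (b), use the pair from (B.3), which has $b=o(1)$. By data processing and the triangle inequality, an unweighted process with instability $\delta$ satisfies $3/4\le2\delta+b$.

**Uniform subsets, lower bounds.** Use the same common amplitude $L$ as for independent entries with $\alpha=m/D$. The expectation in Lemma B.3 is now
$$\big(1-G(L/\rho)/2\big)^m\le e^{-D\alpha G(L/\rho)/2}.$$
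So (B.3) and both of its consequences hold unchanged.

**Uniform subsets, upper bounds.** Draw $m'\sim\mathrm{Bin}(D,2m/D)$. If $m'\ge m$, add $\mathcal N(0,\rho^2)$ noise to $m'-m$ uniformly chosen clean entries and give them risk $\rho$. The resulting noisy set is a uniform $m'$-subset. This reproduces the independent model with $\alpha=2m/D$, except on the event $m'<m$. By Chernoff's bound, that event has probability at most $e^{-m/4}$.

Applying the unweighted process of Theorem 3.1, with an arbitrary output when $m'<m$, gives instability at most $\Delta'+e^{-m/4}$. With Lemma A.1, this proves (a).

For (b), apply the compensated process, and output weight zero when $m'<m$. The cost is at most $e^{4\Delta'}$. By Cauchy–Schwarz, the bias for $|f|\le1$ is at most $e^{2\Delta'-m/8}=o(1)$. Lemma A.1 gives $N\le17\varepsilon^{-2}e^{4\Delta'}$ for large $D$. ∎

## D Finitely Many Risk Vectors

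We prove Theorem 3.3. Let $\pi_i=\mathbb P(\mathbf r=\mathbf r_i)$ and $Q_i(\boldsymbol\omega)=\sum_jr_{ij}^2\omega_j^2$. For a unit vector $\boldsymbol\omega$, the numbers $\omega_j^2$ form a probability vector. The minimax theorem for matrix games therefore gives
$$\sigma_*^2=\max_{\|\boldsymbol\omega\|=1}\min_iQ_i(\boldsymbol\omega).\tag{D.1}$$

### D.1 Upper Bounds

Define
$$\psi_i=\frac{e^{-Q_i/2}}{\sum_le^{-Q_l}},\qquad\text{so that}\qquad\sum_i\psi_i\,e^{-Q_i/2}=1 .$$
By (D.1),
$$\psi_i\le\Big(\sum_le^{-Q_l}\Big)^{-1/2}\le e^{\sigma_*^2\|\boldsymbol\omega\|^2/2}.$$
Every derivative of $\psi_i$ is $\psi_i$ times a polynomial in $\boldsymbol\omega$ and in the ratios $e^{-Q_l}/\sum_{l'}e^{-Q_{l'}}$, which lie in $[0,1]$. The derivatives thus satisfy the same bound, up to polynomial factors in $\|\boldsymbol\omega\|$.

Given nonzero real functions $h_1,\dots,h_K\in L^1$, define a process as follows. For a row with risk $\mathbf r_i$, add noise $\boldsymbol\xi$ with density $|h_i|/\|h_i\|_1$ and use the weight
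$$W=\frac{\|h_i\|_1}{\pi_i}\operatorname{sign}h_i(\boldsymbol\xi).$$
The cost is $\sum_i\|h_i\|_1^2/\pi_i$. The weighted law of the total noise has Fourier transform $\sum_i\widehat h_i\,e^{-Q_i/2}$.

**Case $\sigma>\sigma_*$.** Take $\widehat h_i=\psi_i\,e^{-\sigma^2\|\boldsymbol\omega\|^2/2}$. This is a real, even Schwartz function, so $h_i$ is real and integrable. The process is stable and has finite cost. Lemma A.1 gives $N=O(\varepsilon^{-2})$.

**Case $\sigma\le\sigma_*$.** Let $\phi$ be a smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $R\ge1$, multiply the preceding $\widehat h_i$ by $\phi(\|\boldsymbol\omega\|^2-R^2)$.

For any Schwartz function $h$, bounding $(1+\|\mathbf x\|)^{D+1}|h(\mathbf x)|$ by Fourier inversion gives
$$\|h\|_1\le C\max_{|\mathbf n|\le D+1}\|\partial^{\mathbf n}\widehat h\|_1 .$$
Applied to $h_i$, this yields
$$\|h_i\|_1\le CR^Ce^{(\sigma_*^2-\sigma^2)R^2/2}.$$
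The difference between $\gamma_\sigma$ and the weighted noise law has Fourier transform $(1-\phi(\|\boldsymbol\omega\|^2-R^2))\,e^{-\sigma^2\|\boldsymbol\omega\|^2/2}$. By the same inequality, the bias for $|f|\le1$ is at most $CR^Ce^{-\sigma^2R^2/2}$.

Choose $R$ so that $e^{-\sigma^2R^2/2}=\varepsilon/\ln^{C'}(1/\varepsilon)$, with $C'$ a sufficiently large constant. For small $\varepsilon$, the bias is at most $\varepsilon/2$, and the cost is at most $\varepsilon^{2-2\sigma_*^2/\sigma^2}\ln^{C''}(1/\varepsilon)$. Lemma A.1 gives the upper bound in (b).

### D.2 Lower Bounds

Lemma B.1(b), applied to two distant point masses with $b=1$, gives $N\ge\varepsilon^{-2}/32$. This completes (a).

For (b), choose $R$ so that $e^{-\sigma^2R^2/2}=4\varepsilon$, with $\varepsilon$ small enough that $R\ge1$. By (D.1), there is an $\boldsymbol\omega$ with $\|\boldsymbol\omega\|=R$ and $Q_i(\boldsymbol\omega)\ge\sigma_*^2R^2$ for every $i$. Set
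$$f(\mathbf x)=\sin(\boldsymbol\omega^\top\mathbf x),\qquad p^\pm=(1\pm f)\,\gamma_R .$$
These are probability densities because $f$ is odd and $|f|\le1$. Moreover,
$$\mathbb E_{p^\pm_\sigma}f=\pm e^{-\sigma^2R^2/2}\,\mathbb E_{\gamma_R}f^2=\pm2\varepsilon\big(1-e^{-2R^4}\big),$$
so the gap between the two values exceeds $2\varepsilon$.

Let $q_i$ be the density of $\widetilde{\mathbf x}$ when $\mathbf x\sim\gamma_R$ and $\mathbf r=\mathbf r_i$. In that Gaussian model, put $F_i(\widetilde{\mathbf x})=\mathbb E[f(\mathbf x)\mid\widetilde{\mathbf x}]$. Under $p^\pm$, the density of $\widetilde{\mathbf x}$ given $\mathbf r_i$ is $(1\pm F_i)\,q_i$.

In the Gaussian model, the conditional law of $\boldsymbol\omega^\top\mathbf x$ given $\widetilde{\mathbf x}$ is normal, with variance
$$\sum_j\omega_j^2\frac{R^2r_{ij}^2}{R^2+r_{ij}^2}\ge Q_i(\boldsymbol\omega)-\sum_j\frac{\omega_j^2r_{ij}^4}{R^2}\ge\sigma_*^2R^2-\max_jr_{ij}^4 .$$
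Hence $|F_i|\le Ce^{-\sigma_*^2R^2/2}$. The quantity in Lemma B.1(a) therefore satisfies
$$\chi=2\sum_i\pi_i\int F_i^2\,q_i\le Ce^{-\sigma_*^2R^2}=C(4\varepsilon)^{2\sigma_*^2/\sigma^2},$$
which proves the lower bound in (b).

Finally, for $\sigma<\sigma_*$ this lower bound grows faster than $\varepsilon^{-2}$. By Lemma A.1, no stable process can then have finite cost. ∎
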